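\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CN}{\mathrm{CN}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A computational threshold for likelihood inference in the marginalizable conditional model for clustered binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}ABSTRACT\end{center}
The exponential frailty model of Zhang and Chan has logistic margins and flexible correlation, but its likelihood is an alternating sum with exponentially many terms. We locate the point at which this obstacle becomes real. If the underlying Gaussian correlation matrix has condition number at most 2, the likelihood can be approximated to any relative accuracy, and approximately maximized, in randomized polynomial time. For every bound larger than 2, it is NP-hard to approximate the likelihood within an exponential factor, or the maximum likelihood estimate of a single intercept within a constant. We also give the exact threshold when the marginal odds are taken into account, and the order of the unavoidable error just beyond it. For infinitely divisible frailties there is no threshold: we give a polynomial-time approximation scheme for every dependence graph and every strength of correlation. As a consequence of the first result, the constant 2 in Barvinok's theorem on permanents of positive definite matrices is optimal unless $\mathrm{NP}=\mathrm{RP}$.

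\section{Introduction}

A regression model for clustered binary outcomes should ideally have population-averaged coefficients, allow a rich correlation structure, and provide a usable likelihood. Zhang and Chan (2014) met the first two requirements by combining a log-log conditional link with correlated exponential frailties. Their construction builds on the gamma frailty models of Conaway (1990), Henderson and Shimakura (2003) and Coull et al.\ (2006). The likelihood of a cluster of size $n$ is explicit, but it involves up to $2^n$ determinants. This cost was one of their two reasons for using estimating equations, the other being robustness. A long formula, however, does not prove that a quantity is hard to compute. We ask when likelihood inference in this model is possible in polynomial time.

The same alternating sum appears in quantum optics, where it gives the detection probabilities of thermal light and is a case of the Torontonian of Quesada et al.\ (2018). The known exact algorithms take exponential time (Kaposi et al., 2021). In the limit of rare failures the sum becomes the permanent of a positive semidefinite matrix. Barvinok (2021) approximated such permanents in polynomial time when the eigenvalues lie in $[1,2]$, by writing them as log-concave integrals. Lim and Oh (2023) applied this idea to Torontonians. In the other direction, Meiburg (2023) and Ebrahimnejad et al.\ (2024) proved that positive semidefinite permanents are NP-hard to approximate. Their hard matrices are singular, so these results do not locate the boundary between the two regimes. A spectral boundary of this kind is known for the Ising model (Kunisky, 2024; Galanis et al., 2024).

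A second line of work exploits signs. Jerrum et al.\ (2004) approximated the permanent of any nonnegative matrix. OpenAI (2026) and Chen and Liu (2026) extended approximate counting to the common bases of two matroids. For infinitely divisible frailties the likelihood is a sum of nonnegative permanents, but exponentially many of them contribute.

Our first result is the exact spectral threshold. Its algorithmic half adapts Barvinok's argument. The main contribution is the converse: exponential inapproximability begins precisely where that argument stops, and it extends to the estimator itself. Our second result is that infinitely divisible frailties are tractable with no spectral condition. It rests on a Poincar\'e inequality for permanents with repeated rows and columns, which we derive by the transport method of the recent work on matroids.

Section 2 describes the likelihood. The results are stated in Section 3, with maximum likelihood estimation in Subsection 3$\cdot$3. Section 4 treats ordinal outcomes, and Section 5 contains concluding remarks. The proofs are in the appendix.

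\section{The likelihood of the marginalizable conditional model}

\subsection{The model}
Let $C$ be a real $n\times n$ correlation matrix and let $W_1,W_2$ be independent $N(0,C)$ vectors. Put $\phi=(W_1+iW_2)/\sqrt2$ and denote its law by $\CN(0,C)$. The frailties $a_j=|\phi_j|^2$ are standard exponential with correlations $C_{jk}^2$. Given the frailties, the outcomes are independent and
\[
\pr(Y_j=1\mid a_j)=\exp(-\lambda_ja_j),\qquad \lambda_j=e^{-X_j^T\beta}.
\]
Thus $\pr(Y_j=1)=1/(1+\lambda_j)$, and $\lambda_j$ is the marginal odds of failure. If $S$ is the observed set of successes, the likelihood is
\begin{equation}\label{lik}
L=L(C,\lambda)=\E\prod_{j\in S}e^{-\lambda_ja_j}\prod_{j\notin S}\bigl(1-e^{-\lambda_ja_j}\bigr).
\end{equation}
It depends on the parameters only through
\[
\Sigma=I+\Lambda^{1/2}C\Lambda^{1/2},\qquad \Lambda=\diag(\lambda_1,\ldots,\lambda_n),
\]
because $\pr(Y_j=1\text{ for all }j\in U)=1/\det\Sigma_{UU}$.

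\subsection{Removing the successes}
Write $\preceq$ for the positive semidefinite order. For $\Sigma\succeq I$ define
\begin{equation}\label{T}
T(\Sigma)=\sum_U\frac{(-1)^{|U|}}{\det\Sigma_{UU}}=\E\prod_j\bigl(1-e^{-|\zeta_j|^2}\bigr),\qquad \zeta\sim\CN(0,\Sigma-I).
\end{equation}
Inclusion--exclusion and Schur's determinant formula give
\begin{equation}\label{schur}
L=\frac{T(\Sigma')}{\det\Sigma_{SS}},\qquad \Sigma'=\{(\Sigma^{-1})_{S^cS^c}\}^{-1}.
\end{equation}
If $\Sigma$ lies between two positive diagonal matrices in the order $\preceq$, then $\Sigma'$ lies between their restrictions to $S^c$.

\subsection{Notions of approximation}
The input consists of the outcomes and of rational $C$ and $\lambda$, written in binary. A fully polynomial randomized approximation scheme (FPRAS) returns $\log L$ within $\pm\epsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$. Taking a median of repetitions makes the failure probability exponentially small. Elementary functions and matrix square roots are evaluated to polynomially many digits. NP-hardness refers to polynomial-time Turing reductions. An NP-hard task has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.

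\section{Computation and estimation}

\subsection{A sharp threshold for arbitrary correlation structures}

\begin{theorem}\label{th1}
Fix rationals $1<\sigma<\tau$, and consider the clusters for which all eigenvalues of $\Sigma$ lie in $[\sigma,\tau]$.

\noindent(a) If $\tau\le\sigma^2$, the likelihood has an FPRAS. More generally, it has an FPRAS on all inputs supplied with a diagonal matrix $D$ such that $I\preceq D\preceq\Sigma\preceq D^2$.

\noindent(b) If $\tau>\sigma^2$, put $u=\log(\tau/\sigma^2)$ and $\bar u=\min(u,1,\log\sigma)$. It is NP-hard to approximate $\log L$ within
\[
c\,\frac{\sigma\bar u^2}{(\sigma-1)^2}\,n,
\]
where $c>0$ is an absolute constant. This holds even if all $\lambda_j$ are equal and all outcomes are zero.

\noindent(c) If $\tau>\sigma^2$, then $\log L$ can be approximated in randomized polynomial time within
\[
\frac12\,\frac{\sigma u^2}{(\sigma-1)^2}\,n+\epsilon .
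\]
\end{theorem}

The boundary is therefore $\lambda_{\max}(\Sigma)=\lambda_{\min}(\Sigma)^2$. Just beyond it, (b) and (c) agree up to an absolute constant, and the best attainable error per observation is quadratic in the distance to the boundary.

Suppose that $C$ has condition number at most 2, so that $tI\preceq C\preceq2tI$ for some $t>0$. Then $D=I+t\Lambda$ satisfies $D\preceq\Sigma\preceq I+2t\Lambda\preceq D^2$. Hence (a) applies for all covariates, coefficients and outcomes.

\subsection{Infinitely divisible frailties}
A Stieltjes matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries. For nonsingular $C$, the frailty vector is infinitely divisible if and only if $C^{-1}$ becomes a Stieltjes matrix after the signs of some $\phi_j$ are changed (Griffiths, 1984; Bapat, 1989). This class contains the exchangeable and first-order autoregressive structures of Zhang and Chan. It contains their nested exchangeable structure by Mart\'inez et al.\ (1994). It also contains every proper conditional autoregression with nonnegative weights, on an arbitrary spatial or social graph.

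\begin{theorem}\label{th2}
The likelihood has an FPRAS on all inputs for which $\Sigma^{-1}$ is a Stieltjes matrix. In particular, it has an FPRAS whenever $C$ is nonsingular and the frailty vector is infinitely divisible, with no restriction on the graph, the eigenvalues, the odds or the outcomes.
\end{theorem}

The algorithm is a Metropolis chain on a vector $d$ of latent Poisson counts. For a matrix $A$, let $A[d,d']$ have row $j$ repeated $d_j$ times and column $k$ repeated $d'_k$ times. Write $A[d]=A[d,d]$ and $d!=\prod_jd_j!$. Write $d\sim d'$ if the two vectors differ by one in a single coordinate. The following inequality makes the chain mix rapidly.

\begin{proposition}\label{poin}
Let $A$ be a positive semidefinite $n\times n$ matrix with nonnegative entries and positive diagonal, and put $\mu(d)=\per(A[d])/d!$. Let $\mathcal B\subseteq\{1,\ldots,H\}^n$ be a product of integer intervals, and let $M=2n^3H^2$. Then every $G:\mathcal B\to\mathbb R$ satisfies
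\[
\min_{b\in\mathbb R}\sum_{d\in\mathcal B}\mu(d)\{G(d)-b\}^2\le4M^5\sum_{d\sim d'}\min\{\mu(d),\mu(d')\}\{G(d)-G(d')\}^2,
\]
where the last sum is over unordered pairs in $\mathcal B$.
\end{proposition}

\subsection{Maximum likelihood estimation}
Consider independent clusters with known correlation matrices and covariates bounded by a constant. Let $\beta$ range over $\Theta=[-B,B]^p$, with $B$ and $p$ fixed. Call $\beta$ an $\epsilon$-maximizer if its total log-likelihood is within $\epsilon$ of the maximum over $\Theta$.

\begin{theorem}\label{th3}
(a) Suppose that in each cluster $C$ is nonsingular, and either has condition number at most 2 or gives infinitely divisible frailties. Then an $\epsilon$-maximizer can be found, with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.

\noindent(b) For every $\kappa>2$ there are $B$ and $\epsilon_0>0$ such that it is NP-hard to find a point within distance $\epsilon_0$ of an $\epsilon_0$-maximizer. This holds even if the model has only an intercept and every correlation matrix has condition number at most $\kappa$.
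\end{theorem}

Part (b) applies to every algorithm, including those that never evaluate the likelihood.

\subsection{Discussion of the results and further remarks}
Letting the odds tend to zero in Theorem \ref{th1}(b) shows that Barvinok's interval $[1,2]$ cannot be enlarged.

\begin{corollary}\label{cor}
For every $\kappa>2$ there is $c_\kappa>0$ such that it is NP-hard to approximate, within a factor $e^{c_\kappa n}$, the permanent of a real symmetric $n\times n$ matrix with eigenvalues in $[1,\kappa]$.
\end{corollary}

Our hard matrices $C$ have entries of both signs, as the Gaussian construction permits. In applications $C$ is often the positive element-wise square root of the frailty correlation matrix. This restriction alone does not help, so the sign condition in Theorem \ref{th2} cannot be moved from the inverse matrix to $C$ itself.

\begin{corollary}\label{cor2}
There is $c'>0$ such that it is NP-hard to approximate $\log L$ within $c'n$ over the clusters for which all entries of $C$ are positive.
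\end{corollary}

\section{Generalization to clustered ordinal data}
Let $Y_j\in\{0,\ldots,J\}$ and $\pr(Y_j\ge k\mid a_j)=\exp(-\lambda_{jk}a_j)$, where $0=\lambda_{j0}<\cdots<\lambda_{jJ}$. The choice $\log\lambda_{jk}=\alpha_k-X_j^T\beta$ for $k\ge1$ gives a marginal proportional odds model. The binary model is the case $J=1$. Both algorithms extend to general $J$, as follows.

Let $U=\{j:y_j<J\}$, $\Lambda_0=\diag(\lambda_{j,y_j})$ and $\Lambda_1=\diag(\lambda_{j,y_j+1}-\lambda_{j,y_j})_{j\in U}$. Absorbing the factors $\exp(-\lambda_{j,y_j}a_j)$ into the Gaussian density gives
\[
L=\frac{T\bigl(I+\Lambda_1^{1/2}\tilde C_{UU}\Lambda_1^{1/2}\bigr)}{\det(I+C\Lambda_0)},\qquad \tilde C=(C^{-1}+\Lambda_0)^{-1}.
\]
If $tI\preceq C\preceq2tI$, then $D_0\preceq\tilde C\preceq2D_0$ for $D_0=(I/t+\Lambda_0)^{-1}$. The algorithm of Theorem \ref{th1}(a) then applies with $D=I+\Lambda_1(D_0)_{UU}$. If $C^{-1}$ is a Stieltjes matrix, so are $\tilde C^{-1}$ and its Schur complement $(\tilde C_{UU})^{-1}$, and the algorithm of Theorem \ref{th2} applies.

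\section{Concluding remarks}
Zhang and Chan's concern about the cost of the likelihood is justified for general correlation matrices, from condition number $2+\epsilon$ onwards. It can be overcome at condition number at most 2, and for all nonsingular infinitely divisible structures. Three limitations should be noted.
\begin{enumerate}
\item The hardness results concern worst-case data. They do not exclude algorithms that succeed on most data sets drawn from the model.
\item The running times are polynomials of high degree. We have not optimized them, and we report no numerical study.
\item The proof of Theorem \ref{th2} uses exponential margins, the same assumption that yields a marginal logistic model. We make no claim for other gamma shapes.
\end{enumerate}

\section*{Appendix}

We first list the published results that are used.

\medskip\noindent
R.1 (Applegate and Kannan, 1991; Lov\'asz and Vempala, 2006.) Let $h$ be a positive log-concave function on a cube, given by an evaluation oracle. Its integral can be approximated within a factor $e^{\pm\epsilon}$ in randomized time polynomial in the dimension, the side length, the Lipschitz constant of $\log h$, and $1/\epsilon$.

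\smallskip\noindent
R.2 (Guruswami, 2004.) There is $\eta_0>0$ for which the following is NP-hard. Given a family of three-element subsets of a finite set, distinguish whether some two-colouring leaves no triple monochromatic, or every two-colouring leaves a fraction at least $\eta_0$ monochromatic.

\smallskip\noindent
R.3 (Jerrum et al., 2004.) The permanent of a nonnegative rational matrix has an FPRAS.

\smallskip\noindent
R.4 (Br\"and\'en and Huh, 2020, Sections 2 and 3.) A nonzero homogeneous multi-affine polynomial with nonnegative coefficients is Lorentzian if its support is the set of bases of a matroid and each partial derivative of degree two has a Hessian with at most one positive eigenvalue. Lorentzian polynomials are closed under products, nonnegative linear substitutions, nonnegative directional derivatives and taking the multi-affine part. Each is a limit of Lorentzian polynomials with all coefficients positive. The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.

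\smallskip\noindent
R.5 (MacMahon's and Wick's formulas; for the former see Vere-Jones, 1988.) We have $\det\{I-A\diag(t)\}^{-1}=\sum_d\per(A[d])t^d/d!$. If $\phi\sim\CN(0,A)$ and $\sum_jd_j=\sum_jd'_j$, then $\E\,\phi^d\bar\phi^{d'}=\per A[d,d']$.

\subsection*{A.1 Preliminaries}
We use \eqref{lik} to define $L(C,\lambda)$ for every covariance matrix $C$.

\begin{lemma}\label{lip}
If $|\log\lambda'_j-\log\lambda_j|\le t$ for all $j$, then $|\log L(C,\lambda')-\log L(C,\lambda)|\le3nt$. If $C$ is nonsingular and $e^{-t}C\preceq C'\preceq e^tC$, then $|\log L(C',\lambda)-\log L(C,\lambda)|\le5nt$.
\end{lemma}
\begin{proof}
Write $\phi=C^{1/2}z$ with $z\sim\CN(0,I)$. The substitution $z\mapsto e^{-t/2}z$ gives $L(C,\lambda')\ge e^{-nt}L(C,e^{-t}\lambda')$. Now $e^{-2t}\lambda_j\le e^{-t}\lambda'_j\le\lambda_j$. Replacing $\lambda$ by $e^{-t}\lambda'$ therefore decreases no success factor, and by concavity multiplies each failure factor by at least $e^{-2t}$. The first claim follows by symmetry. For the second, the $\CN(0,C')$ density is at least $e^{-2nt}$ times the $\CN(0,e^{-t}C)$ density, and $L(e^{-t}C,\lambda)=L(C,e^{-t}\lambda)$.
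\end{proof}

For $1<\sigma<\tau$ and $s\ge0$ put
\[
f_\sigma(s)=1-\sigma^{-1}e^{-s/\sigma},\qquad F(s)=\log f_\sigma(s)-\frac{s}{\tau-\sigma}.
\]
For scalar $z\sim\CN(0,\sigma-1)$ and fixed $\xi$, we have $\E(1-e^{-|\xi+z|^2})=f_\sigma(|\xi|^2)$. So if $D=\diag(\sigma_j)\preceq\Sigma$ and all $\sigma_j>1$, then
\begin{equation}\label{smooth}
T(\Sigma)=\E\prod_jf_{\sigma_j}(|\xi_j|^2),\qquad\xi\sim\CN(0,\Sigma-D).
\end{equation}
Differentiation gives
\begin{equation}\label{der}
\frac{d}{dv}F(\sigma v)=\frac1{\sigma e^v-1}-\frac\sigma{\tau-\sigma},\qquad
-\frac{d^2}{dv^2}F(\sigma v)=\frac1{4\sinh^2\{(v+\log\sigma)/2\}} .
\end{equation}
Thus $F$ is strictly concave. Its maximum $F^*$ on $[0,\infty)$ is attained at $s^*=\sigma\max(u,0)$, where $u=\log(\tau/\sigma^2)$. The last expression in \eqref{der} decreases in $v$ and equals $\sigma/(\sigma-1)^2$ at $v=0$. For $u>0$ it follows that
\begin{equation}\label{height}
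F^*-F(0)\le\delta/2,\qquad\text{where }\delta=\sigma u^2/(\sigma-1)^2 .
\end{equation}

\subsection*{A.2 Proof of Theorem \ref{th1}(a) and (c)}
By \eqref{schur} it suffices to approximate $T(\Sigma)$ when $D=\diag(\sigma_j)\preceq\Sigma\preceq\diag(\tau_j)$. In (a) we take $\tau_j=\sigma_j^2$; here $\sigma_j^2\ge1+\lambda_j>1$. In (c) we take $\sigma_j=\sigma$ and $\tau_j=\tau$.

Let $F_j$ and $s_j^*$ correspond to $(\sigma_j,\tau_j)$. Put $\tilde F_j(s)=F_j\{\max(s,s_j^*)\}$, which is concave and nonincreasing. For $z\in\mathbb C^n$ and $\xi=(\Sigma-D)^{1/2}z$, define
\[
\log h(z)=\sum_j\tilde F_j(|\xi_j|^2)-\Bigl(|z|^2-\sum_j\frac{|\xi_j|^2}{\tau_j-\sigma_j}\Bigr).
\]
Each term of the first sum is concave in $z$. The quadratic form in parentheses is nonnegative, because $\Sigma-D\preceq\diag(\tau_j-\sigma_j)$. Hence $h$ is log-concave on $\mathbb R^{2n}$.

In (a), $\tilde F_j=F_j$, so \eqref{smooth} gives $\pi^{-n}\int h=T(\Sigma)$. In (c), \eqref{height} gives $T(\Sigma)\le\pi^{-n}\int h\le e^{n\delta/2}T(\Sigma)$.

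The function $\tilde F_j(s)+s/(\tau_j-\sigma_j)$ is increasing and lies between $\log(1-1/\sigma_j)$ and $0$. Therefore $\log h(z)+|z|^2$ is bounded by a polynomial in the input length. All but a fraction $\epsilon$ of the integral then lies in a cube of polynomial side length. On that cube $\log h$ has a polynomial Lipschitz constant, since it is concave and polynomially bounded on the cube of twice the size. Apply R.1. \qed

\subsection*{A.3 Proof of Theorem \ref{th1}(b)}
Beyond the threshold, $F(|\xi|^2)$ is maximal on a circle, so the likelihood rewards vectors whose coordinates have equal modulus. Encoding not-all-equal constraints by complex linear forms is an idea of Meiburg (2023). Repeating coordinates to turn an integral into a maximum is used there and by Ebrahimnejad et al.\ (2024).

\begin{lemma}\label{flat}
There is an absolute constant $\eta\in(0,1)$ for which it is NP-hard to distinguish the following cases, given a rational subspace $V\subseteq\mathbb R^k$.

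\noindent Case 1: some $x\in V+iV$ has $|x_j|=1$ for all $j$.

\noindent Case 2: every $x\in V+iV$ has at least $\eta k$ coordinates with $\bigl||x_j|^2-1\bigr|\ge\eta$.
\end{lemma}
\begin{proof}
Take an instance of R.2. Introduce a variable $v_j$ for each point and one further variable $w$. For each triple, say $\{1,2,3\}$, list the eight linear forms
\[
w,\qquad v_j\ \ (j=1,2,3),\qquad(3w+4v_j)/5\ \ (j=1,2,3),\qquad v_1+v_2+v_3 .
\]
Let $V$ be the range of the real linear map made of all the listed forms. Given a colouring with no monochromatic triple, take $w=1$ and $v_j=\pm i$ according to colour. This gives Case 1.

Now consider arbitrary complex values of the variables. After a common rotation we may assume $w\ge0$. Colour $j$ according to whether $\operatorname{Im}v_j\ge0$. If the eight forms of a triple all have modulus one, then $w=1$, each $v_j=\pm i$, and the three signs are not all equal. By compactness there is an absolute $\eta_1>0$ with the following property: whenever $w\ge0$ and the three imaginary parts are all nonnegative or all nonpositive, one of the eight squared moduli differs from 1 by at least $\eta_1$. So every monochromatic triple contributes such a coordinate. Take $\eta=\min(\eta_0/8,\eta_1)$.
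\end{proof}

Fix a rational $\gamma>0$ and an integer $R\ge\max(2,2\gamma)$. Put $n=Rk$, and embed $V$ in $\mathbb R^n$ by repeating each coordinate $R$ times. Let $\Pi$ be the orthogonal projection onto the image. It is rational, has rank at most $n/R$, and satisfies $\Pi_{jj}\le1/R$. Define
\begin{equation}\label{hard}
C=I+\gamma(\Pi-\diag\Pi).
\end{equation}
This is a correlation matrix with eigenvalues in $[1-\gamma/R,1+\gamma]$.

Let $\ell(\lambda)$ be the log-likelihood when all outcomes are zero and all odds equal $\lambda$. Let $F$, $F^*$ and $s^*$ correspond to $\sigma=1+\lambda$ and $\tau=1+\lambda+\lambda\gamma$, and put
\[
\Delta=F^*-\max\bigl[F\{(1-\eta)s^*\},\,F\{(1+\eta)s^*\}\bigr].
\]
Both $F^*$ and $\Delta$ are continuous in $(\lambda,\gamma)$. We have $\Delta\ge0$, with strict inequality exactly when $\tau>\sigma^2$, that is, when $\lambda<\gamma-1$.

\begin{lemma}\label{gap}
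For every $\lambda>0$,
\begin{align*}
\ell(\lambda)/n&\ge F^*-c_{\lambda,\gamma}R^{-1/2}&&\text{in Case 1},\\
\ell(\lambda)/n&\le(1-1/R)(F^*-\eta\Delta)+(2\gamma+\log R)/R&&\text{in Case 2},
\end{align*}
where $c_{\lambda,\gamma}$ depends only on $\lambda$ and $\gamma$.
\end{lemma}
\begin{proof}
Use \eqref{smooth} with $\sigma_j=1+\lambda(1-\gamma\Pi_{jj})$, so that $\xi\sim\CN(0,\lambda\gamma\Pi)$. The ratio of $\log\sigma_j+s/\sigma_j$ to $\log\sigma+s/\sigma$ lies between $1-\gamma/R$ and its reciprocal. By concavity of $1-e^{-x}$, so does $f_{\sigma_j}(s)/f_\sigma(s)$. Hence
\[
|\ell(\lambda)-\log\E\,Q(\xi)|\le2\gamma n/R,\qquad Q(\xi)=\prod_jf_\sigma(|\xi_j|^2).
\]

In Case 1 there is $x$ in the complex range of $\Pi$ with all $|x_j|^2=s^*$. Translating the Gaussian measure by $x$ and applying Jensen's inequality gives
\[
\log\E\,Q(\xi)\ge\sum_j\E\log f_\sigma(|x_j+\xi_j|^2)-\frac{ns^*}{\lambda\gamma}.
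\]
The map $z\mapsto\log f_\sigma(|z|^2)$ is Lipschitz, and $\E|\xi_j|^2\le\lambda\gamma/R$. This proves the first bound.

In Case 2, concavity of $F$ gives $\sum_jF(|\xi_j|^2)\le n(F^*-\eta\Delta)$ on the complex range of $\Pi$. Thus
\[
\log Q(\xi)\le n(F^*-\eta\Delta)+\Gamma,\qquad\Gamma=|\xi|^2/(\lambda\gamma).
\]
Here $\Gamma$ is gamma distributed with unit scale and shape at most $n/R$, so $\E\,e^{(1-1/R)\Gamma}\le R^{n/R}$. Since $Q\le1$, we have $Q\le Q^{1-1/R}$. Taking expectations proves the second bound.
\end{proof}

Now let $\sigma,\tau$ be as in Theorem \ref{th1}(b). Decreasing $\tau$ only shrinks the class of inputs, so we may assume $u=\bar u$. With $v=\log\sigma$,
\[
\frac{\sinh(v/2+u)}{\sinh(v/2)}\le\cosh u+(1+2/v)\sinh u<6,
\]
because $u\le\min(1,v)$. By \eqref{der}, the value of $\Delta$ at $(\sigma,\tau)$ is therefore at least $\eta^2\delta/72$.

Choose rational $\lambda$ and $\gamma$ with $1+\lambda$ slightly above $\sigma$ and $1+\lambda+\lambda\gamma$ slightly below $\tau$, so that their $\Delta$ is at least $\eta^2\delta/100$. Then choose the constant $R$ large. The eigenvalues of $I+\lambda C$ lie in $[\sigma,\tau]$, and the two bounds in Lemma \ref{gap} differ by at least $\eta^3\delta/200$. An approximation within $\eta^3\delta n/500$ distinguishes the two cases. \qed

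\subsection*{A.4 Proofs of the corollaries}
\begin{proof}[Proof of Corollary \ref{cor}]
We may assume that $\kappa\le3$ is rational. Put $\sigma=1+t$ and $\tau=1+\kappa t$ for a small rational $t>0$. Let $K=\Sigma-I$ for the hard instances just constructed, so that $K/t$ has eigenvalues in $[1,\kappa]$.

We have $xe^{-x}\le1-e^{-x}\le x$. Also $K^{-1}+I\preceq\tau K^{-1}$, so $e^{-|\zeta|^2}$ times the $\CN(0,K)$ density is at least $\tau^{-n}$ times the $\CN(0,K/\tau)$ density. By \eqref{T} and R.5,
\[
\tau^{-2n}\per K\le T(\Sigma)\le\per K .
\]
As $t\to0$, the error per observation in Theorem \ref{th1}(b) tends to $c(\kappa-2)^2$, whereas $2\log\tau\to0$. Fix $t$ small enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Start from a hard instance \eqref{hard} with odds $\lambda$. Add an independent $\phi_0\sim\CN(0,1)$, with outcome one and odds $n^2$. Replace each other $\phi_j$ by $(4\phi_0+3\phi_j)/5$, with odds $25\lambda/9$. The new correlation matrix has positive entries. Its likelihood is $L(C',\lambda)/(1+n^2)$, where
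\[
C'=C+\frac{16}{9(1+n^2)}\mathbf1\mathbf1^T .
\]
Since $C\succeq I/2$, Lemma \ref{lip} gives $\log L(C',\lambda)=\ell(\lambda)+O(1)$.
\end{proof}

\subsection*{A.5 A transport inequality}
The method of this subsection comes from the work on common bases of two matroids (OpenAI, 2026; see also Chen and Liu, 2026), and we claim no novelty for it. We give a full proof in the weighted form that we need.

Consider $M$ pairs of formal variables $\{x_t,y_t\}$. An $M$-element set of variables is \emph{regular} if it contains one element of each pair. It is \emph{$(r,s)$-defective} if it contains no element of pair $r$, both elements of pair $s$, and one element of every other pair. Two $M$-element sets are \emph{adjacent} if they share $M-1$ elements.

\begin{lemma}\label{transport}
Let $\nu(S)$ be the coefficients of a multi-affine Lorentzian polynomial $P$ of degree $M$ in these variables. For every real function $G$,
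\[
\min_b\sum_{S\text{ regular}}\nu(S)\{G(S)-b\}^2\le2M\sum\min\{\nu(S),\nu(S')\}\{G(S)-G(S')\}^2 ,
\]
where the last sum is over unordered adjacent pairs of sets, each regular or defective.
\end{lemma}
\begin{proof}
By R.4 and continuity we may assume that all $\nu(S)>0$. Let $Z$ and $Z_{rs}$ be the total weights of the regular and the $(r,s)$-defective sets.

\emph{Step 1: choice of a pair.} Take distinct $r,s,q$. For every other pair $t$, apply $\partial_{x_t}+\partial_{y_t}$ to $P$ and set $x_t=y_t=0$. Identify the two variables within each remaining pair, and differentiate in the variable of pair $q$. The result is a Lorentzian quadratic with Hessian
\[
\begin{pmatrix}2Z_{sr}&Z&2Z_{sq}\\Z&2Z_{rs}&2Z_{rq}\\2Z_{sq}&2Z_{rq}&0\end{pmatrix}.
\]
It has exactly one positive eigenvalue, so its determinant is nonnegative. This gives $Z_{rs}Z_{sq}\le ZZ_{rq}$. Keeping only two pairs gives $4Z_{rs}Z_{sr}\le Z^2$ in the same way. The relation $Z_{rs}>Z$ is thus a strict partial order, and some $s$ satisfies $Z_{rs}\le Z$ for all $r\ne s$. Relabel so that $s=1$.

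Let $z_x,z_y$ be the weights of the regular sets containing $x_1$ and $y_1$, and let $G_x,G_y$ be the weighted means of $G$ on these two groups. The left side of the lemma is the sum of the two within-group sums of squares and
\begin{equation}\label{between}
(z_xz_y/Z)(G_x-G_y)^2 .
\end{equation}
The within-group terms vanish if $M=1$. Otherwise we bound them by induction, using $\partial_{x_1}P|_{y_1=0}$ and $\partial_{y_1}P|_{x_1=0}$. Those two bounds use disjoint families of adjacent pairs, whose intersections contain $x_1$ or $y_1$. Let $\mathcal E$ be the part of the last sum in the lemma for which $S\cap S'$ contains neither. It remains to bound \eqref{between} by $2M\mathcal E$.

\emph{Step 2: transport.} A node of level $t\in\{1,\ldots,M\}$ is a set $\omega$ consisting of one element from each of the pairs $2,\ldots,t$. Its \emph{slots} are the other elements of the pairs $1,\ldots,t$. For a slot $j$, let $\mathcal C(\omega,j)$ consist of the sets obtained from $\omega\cup\{j\}$ by adding one element of each later pair. Let $z(\omega,j)$ be its weight. We assign numbers $h_\omega(j)$ to the slots so that
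\begin{equation}\label{bal}
\sum_jh_\omega(j)z(\omega,j)=0 .
\end{equation}
At the root, put $h(x_1)=1/z_x$ and $h(y_1)=-1/z_y$.

Let $\omega$ have level $t<M$, and write $x,y$ for the elements of pair $t+1$. The children $\omega x$ and $\omega y$ inherit the values on the old slots. Their new slots are $y$ and $x$ respectively, and $\mathcal C(\omega x,y)=\mathcal C(\omega y,x)$. Call the weight of this class $w_\omega$. Put
\[
J_\omega=\sum_jh_\omega(j)z(\omega x,j)=-\sum_jh_\omega(j)z(\omega y,j),\qquad
h_{\omega x}(y)=-\frac{J_\omega}{w_\omega},\qquad h_{\omega y}(x)=\frac{J_\omega}{w_\omega}.
\]
Then \eqref{bal} holds at both children. The two new terms cancel, so the signed measure $\sum_{\omega,j}h_\omega(j)\,\nu|_{\mathcal C(\omega,j)}$ is the same at every level.

At level $M$ each class is a single set $S_{\omega j}=\omega\cup\{j\}$, which is regular or defective. Let $S_\omega$ be a heaviest of these sets for the given $\omega$. By \eqref{bal},
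\[
G_x-G_y=\sum_{\omega\text{ of level }M}\sum_jh_\omega(j)\nu(S_{\omega j})\{G(S_{\omega j})-G(S_\omega)\}.
\]
Distinct sets $S_{\omega j}$ and $S_\omega$ intersect in $\omega$, so no adjacent pair occurs twice. Splitting a node increases $\sum h_\omega(j)^2z(\omega,j)$ by $2J_\omega^2/w_\omega$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{cs}
(G_x-G_y)^2\le\Bigl(\frac Z{z_xz_y}+\sum_{\omega\text{ of level}<M}\frac{2J_\omega^2}{w_\omega}\Bigr)\mathcal E .
\end{equation}

\emph{Step 3: the cost of one level.} Fix $r\ge2$ and let $\omega$ have level $t<r$. Let $j\ne j'$ be slots of $\omega$ or elements of pair $r$. Define $B_\omega(j,j')$ as the weight of the sets obtained from $\omega\cup\{j,j'\}$ by adding one element of each pair after $t$ other than $r$. Put $B_\omega(j,j)=0$. By R.4, $B_\omega$ has at most one positive eigenvalue. Extend $h_\omega$ by zero on pair $r$, and put $\Phi_\omega=-h_\omega^TB_\omega h_\omega$.

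Suppose that $t+1<r$. On the old slots, $B_\omega=B_{\omega x}+B_{\omega y}$. Moreover $B_{\omega x}(j,y)=B_{\omega y}(j,x)$, and the two new slots carry opposite values. Hence $\Phi_\omega=\Phi_{\omega x}+\Phi_{\omega y}$. The sum of $\Phi_\omega$ over level $r-1$ thus equals the value at the root, which is $2Z_{r1}/(z_xz_y)$.

Now let $\omega$ have level $r-1$, and let $e_x,e_y$ be the coordinate vectors of pair $r$. Then
\[
h_\omega^TB_\omega e_x=J_\omega,\qquad h_\omega^TB_\omega e_y=-J_\omega,\qquad e_x^TB_\omega e_y=w_\omega .
\]
The form $B_\omega$ is positive at $e_x+e_y$, and $h_\omega+(J_\omega/w_\omega)(e_x-e_y)$ is $B_\omega$-orthogonal to that vector. The form is therefore nonpositive at the latter vector, which says that $2J_\omega^2/w_\omega\le\Phi_\omega$.

Summing over $r$ and using $Z_{r1}\le Z$, the bracket in \eqref{cs} is at most $(2M-1)Z/(z_xz_y)$. This is the required bound on \eqref{between}.
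\end{proof}

\subsection*{A.6 Proof of Proposition \ref{poin}}
By continuity we may assume that all entries of $A$ are positive. Let $\hat A_{jk}=A_{jk}/(A_{jj}A_{kk})^{1/2}\le1$ and $R=2nH^2$. Form the directed multigraph with $R$ arcs from $j$ to $k$ for every ordered pair $(j,k)$, including $j=k$. It has $M=n^2R$ arcs. Give each such arc $e$ the weight $\hat A_{jk}/R$ and a pair of variables $x_e,y_e$.

For a set $S$ of variables, call the head of $e$ \emph{occupied} if $x_e\in S$, and call its tail occupied if $y_e\notin S$. Put $\nu(S)=0$ unless every vertex $j$ has equally many occupied heads and tails, say $d_j$. In that case let $\nu(S)$ be the product of the weights of the arcs with occupied heads, times $\prod_jw_j(d_j)$. Here $w_j(l)=l!\,A_{jj}^l$ if $l$ lies in the $j$th interval of $\mathcal B$, and $w_j(l)=0$ otherwise.

\emph{Step 1: the generating polynomial of $\nu$ is Lorentzian.} After rescaling the $x_e$, it is a product over vertices. The factor of $j$ involves the $nR$ variables $x_e$ of incoming arcs and the $nR$ variables $y_e$ of outgoing arcs. It is the sum of all their square-free monomials of degree $nR$, with coefficient $w_j(l)$ when the monomial has $l$ variables of type $x$.

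Its support satisfies the basis exchange axiom. Indeed, one may exchange within a type when possible, and otherwise the exchange moves $l$ towards its value in the other set. Its nonzero derivatives of degree two have the form
\[
w_j(l+1)\sum_{e<f}x_ex_f+w_j(l)\sum_ex_e\sum_fy_f+w_j(l-1)\sum_{e<f}y_ey_f,
\]
where $l\ge1$ and exactly $l+1$ variables of type $y$ remain.

Consider the Hessian of this quadratic. The vectors summing to zero within each type form an invariant subspace, on which it is negative semidefinite. On the two-dimensional orthogonal complement its determinant is nonpositive, because
\[
w_j(l)^2\ge\frac l{l+1}\,w_j(l-1)w_j(l+1).
\]
So it has at most one positive eigenvalue, and R.4 applies.

\emph{Step 2: weights of regular and defective sets.} Grouping the terms of a permanent gives
\begin{equation}\label{table}
\sum_{(m_{jk})}\prod_{j,k}\frac{\hat A_{jk}^{m_{jk}}}{m_{jk}!}=\frac{\per\hat A[d,d']}{d!\,d'!},
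\end{equation}
where the sum is over nonnegative integer tables with row sums $d$ and column sums $d'$.

A regular set corresponds to a set of arcs occupied at both ends. Choosing $m_{jk}$ arcs from $j$ to $k$ contributes $\binom R{m_{jk}}(\hat A_{jk}/R)^{m_{jk}}$. Relative to \eqref{table}, the product of these contributions has an extra factor between $1-\sum m_{jk}^2/(2R)\ge1/2$ and $1$. So the regular sets with degree vector $d\in\mathcal B$ have total weight between $\mu(d)/2$ and $\mu(d)$.

In a defective set, one arc has only its head occupied, say at $j$, and another has only its tail occupied, say at $k$. Fix these two arcs, and let $1_j$ denote a coordinate vector. By \eqref{table}, the total weight with degree vector $d$ is at most
\[
\frac{d_jd_k}R\cdot\frac{\prod_lA_{ll}^{d_l}}{d!}\,\per\hat A[d-1_k,d-1_j].
\]
By R.5 and the Cauchy--Schwarz inequality,
\[
\per\hat A[d-1_k,d-1_j]\le\bigl(\per\hat A[d-1_k]\,\per\hat A[d-1_j]\bigr)^{1/2}\le\per\hat A[d].
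\]
The last step holds because $\hat A$ is nonnegative with unit diagonal. The weight is thus at most $\mu(d)$. Summing over the two arcs, the regular and defective sets with degree vector $d$ together have weight at most $M^2\mu(d)$.

\emph{Step 3: comparison.} Regard $G$ as a function of the degree vector of $S$, and define it arbitrarily when $\nu(S)=0$. Each vertex factor is homogeneous, so adjacent sets of positive weight differ within one factor. Their degree vectors are equal or satisfy $d\sim d'$. Every set has $M^2$ neighbours. For $d\sim d'$, the sum of $\min\{\nu(S),\nu(S')\}$ over the corresponding pairs in Lemma \ref{transport} is therefore at most $M^4\min\{\mu(d),\mu(d')\}$. The proposition follows from that lemma and the lower bound $\mu(d)/2$. \qed

\subsection*{A.7 Proof of Theorem \ref{th2}}
Stieltjes matrices have nonnegative inverses, and their principal submatrices and Schur complements are again Stieltjes matrices. Changing the signs of some $\phi_j$ leaves the frailties unchanged, and suitable signs are found by traversing the graph of $C^{-1}$. If $C^{-1}$ is a Stieltjes matrix, then
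\[
I-\Sigma^{-1}=(I+\Lambda^{-1/2}C^{-1}\Lambda^{-1/2})^{-1}
\]
is nonnegative. So the second assertion follows from the first.

By \eqref{schur} it suffices to approximate $T(\Sigma)>0$ when $\Sigma\succeq I$ and $\Sigma^{-1}$ is a Stieltjes matrix. Then $A=I-\Sigma^{-1}$ is positive semidefinite and nonnegative. Its diagonal is positive, since $A_{jj}=0$ would imply $\Sigma_{jj}=1$ and $T(\Sigma)=0$. All matrices involved become rational under a positive diagonal similarity, which preserves principal minors and $\per A[d]$.

\emph{Step 1: latent counts.} Given $\zeta$ in \eqref{T}, let the $N_j$ be independent Poisson variables with means $|\zeta_j|^2$. Then $T(\Sigma)=\pr(N_j\ge1\text{ for all }j)$. The generating function of $N$ is $[\det\Sigma\,\det\{I-A\diag(t)\}]^{-1}$, so R.5 gives $\pr(N=d)=\mu(d)/\det\Sigma$.

The series
\[
-\log\det\{I-A\diag(t)\}=\sum_{k\ge1}\operatorname{tr}\bigl[\{A\diag(t)\}^k\bigr]/k
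\]
has nonnegative coefficients. Hence $N$ is distributed as an increasing function of independent Poisson variables. Increasing events of independent variables are positively correlated (Harris, 1960), so for every $U$,
\begin{equation}\label{harris}
T(\Sigma_{UU})\prod_{j\notin U}(1-1/\Sigma_{jj})\le T(\Sigma)\le T(\Sigma_{UU}).
\end{equation}

\emph{Step 2: truncation.} By \eqref{harris}, deleting all $j$ with $\Sigma_{jj}>n/\epsilon$ changes $\log T$ by $O(\epsilon)$. The hypotheses are preserved, so assume that no such $j$ remains. Each $N_j$ is geometric, and
\[
\pr(N_j>H)=(1-1/\Sigma_{jj})^{H+1}\le e^{-H\epsilon/n}.
\]
Taking $U$ empty in \eqref{harris} shows that $-\log T(\Sigma)$ is polynomially bounded. There is therefore a polynomially bounded $H$ for which
\[
\sum_{d\in\{1,\ldots,H\}^n}\mu(d)=\{1-O(\epsilon)\}\,T(\Sigma)\det\Sigma .
\]

\emph{Step 3: sampling.} On any box $\mathcal B\subseteq\{1,\ldots,H\}^n$, run the Metropolis chain for $\mu$ that proposes each neighbour with probability $1/(4n)$. It is lazy and reversible. By Proposition \ref{poin} its spectral gap is at least $1/(16nM^5)$. Every stationary probability is at least $\prod_jA_{jj}^{d_j}/(d!\det\Sigma)$, whose logarithm is polynomially bounded. The chain therefore mixes in polynomial time from any starting point.

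An acceptance probability requires two nonnegative permanents of order at most $nH$. Estimate them afresh at each step by R.3, with relative error and failure probability at most $\epsilon'$. The simulated chain can be coupled to the exact one so that they separate with probability $O(\epsilon')$ per step. Taking $\epsilon'$ inverse polynomial gives a polynomial-time sampler with any prescribed inverse polynomial total variation error.

\emph{Step 4: counting.} We use the reduction of Jerrum et al.\ (1986). By sampling, find a value of $d_1$ with probability at least $1/(2H)$, and estimate that probability with relative error $\epsilon/n$. Fixing $d_1$ leaves a box, so we may repeat for $d_2,\ldots,d_n$. At the final point $d$, estimate $\mu(d)$ by R.3 and divide by the product of the estimated probabilities. This gives the sum in Step 2 with relative error $O(\epsilon)$. \qed

\subsection*{A.8 Proof of Theorem \ref{th3}}
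(a) By Lemma \ref{lip}, the log-likelihood is Lipschitz in $\beta$, with a constant proportional to the number of observations. A grid of polynomial size therefore contains an $\epsilon/2$-maximizer. Estimate the log-likelihood within $\epsilon/4$ at every grid point by Theorems \ref{th1}(a) and \ref{th2}, and return the best point. Lemma \ref{lip} also permits rounding the odds to rationals.

(b) Fix a rational $\gamma\in(1,\kappa-1)$ and use the notation of Lemma \ref{gap}. For a positive integer $\theta$ put
\[
\Psi(\lambda)=F^*(\lambda)-\theta\log(1+\lambda).
\]
We have $F^*\le0$. Since $f_{1+\lambda}(s)\le\lambda+s$, we also have $F^*\le\log\lambda+O(1)$. Thus $\Psi\to-\infty$ as $\lambda\to0$ or $\lambda\to\infty$.

For $\lambda\ge\gamma-1$ we have $\Psi(\lambda)\le-\theta\log\gamma$, which is below $\Psi\{(\gamma-1)/2\}$ when $\theta$ is large. Fix such a $\theta$. Then $\Delta>0$ at every maximizer of $\Psi$, and so
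\[
g=\max\Psi-\max(\Psi-\eta\Delta)>0 .
\]

Let data set $i$ consist of the cluster \eqref{hard} with all outcomes zero, together with $i$ clusters of size one with outcome one. Its maximal log-likelihood is
\[
v_i=\max_{|\beta|\le B}\{\ell(e^{-\beta})+i\,\psi(\beta)\},\qquad\psi(\beta)=-\log(1+e^{-\beta}).
\]
Choose $B$ so large that $[e^{-B},e^B]$ contains a maximizer of $\Psi$ and $2e^{-B}<g/20$. Choose $R$ so large that \eqref{hard} has condition number at most $\kappa$ and, by Lemma \ref{gap},
\[
v_{\theta n}/n\ge\max\Psi-g/4\ \text{ in Case 1},\qquad v_{\theta n}/n\le\max\Psi-3g/4\ \text{ in Case 2}.
\]

Suppose that for each $i=1,\ldots,\theta n$ we are given $\hat\beta_i$ within $\epsilon_0$ of an $\epsilon_0$-maximizer $\beta_i$ for data set $i$. Evaluating the neighbouring likelihoods at $\beta_i$ gives
\[
v_i\le v_{i-1}+\psi(\beta_i)+\epsilon_0,\qquad v_{i+1}\ge v_i+\psi(\beta_i)-\epsilon_0 .
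\]
Clearly $v_0\le0$. Taking $\beta=-B$ and using $f_{\sigma_j}\ge f_{\sigma_j}(0)$ in \eqref{smooth} gives $v_1\ge-2ne^{-B}-\log(1+e^B)$. The function $\psi$ is negative and 1-Lipschitz. Summing the two inequalities therefore yields
\[
\Bigl|v_{\theta n}-\sum_{i=1}^{\theta n}\psi(\hat\beta_i)\Bigr|\le(2\theta\epsilon_0+2e^{-B})n+\log(1+e^B).
\]
With $\epsilon_0=g/(40\theta)$, the right side is less than $gn/5$ for large $n$. The estimates $\hat\beta_i$ thus distinguish the two cases of Lemma \ref{flat}. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. \emph{Proc. 23rd STOC}, 156--163.
\item Bapat, R. B. (1989). Infinite divisibility of multivariate gamma distributions and M-matrices. \emph{Sankhy\=a A} 51, 73--78.
\item Barvinok, A. (2021). A remark on approximating permanents of positive definite matrices. \emph{Linear Algebra Appl.} 608, 399--406.
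\item Br\"and\'en, P. and Huh, J. (2020). Lorentzian polynomials. \emph{Ann. Math.} 192, 821--891.
\item Chen, X. and Liu, K. (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.
\item Conaway, M. R. (1990). A random effects model for binary data. \emph{Biometrics} 46, 317--328.
\item Coull, B. A., Houseman, E. A. and Betensky, R. A. (2006). A computationally tractable multivariate random effects model for clustered binary data. \emph{Biometrika} 93, 587--599.
\item Ebrahimnejad, F., Nagda, A. and Oveis Gharan, S. (2024). On approximability of the permanent of PSD matrices. arXiv:2404.10959.
\item Galanis, A., Kalavasis, A. and Kandiros, A. V. (2024). On sampling from Ising models with spectral constraints. \emph{Proc. APPROX/RANDOM}.
\item Griffiths, R. C. (1984). Characterization of infinitely divisible multivariate gamma distributions. \emph{J. Multivariate Anal.} 15, 13--20.
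\item Guruswami, V. (2004). Inapproximability results for set splitting and satisfiability problems with no mixed clauses. \emph{Algorithmica} 38, 451--469.
\item Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.
\item Henderson, R. and Shimakura, S. (2003). A serially correlated gamma frailty model for longitudinal count data. \emph{Biometrika} 90, 355--366.
\item Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM} 51, 671--697.
\item Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.} 43, 169--188.
\item Kaposi, \'A., Kolarovszki, Z., Kozsik, T., Zimbor\'as, Z. and Rakyta, P. (2021). Polynomial speedup in Torontonian calculation by a scalable recursive algorithm. arXiv:2109.04528.
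\item Kunisky, D. (2024). Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation. \emph{Proc. SODA}.
\item Lim, Y. and Oh, C. (2023). Approximating outcome probabilities of linear optical circuits. \emph{npj Quantum Inf.} 9; arXiv:2211.07184.
\item Lov\'asz, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{Proc. 47th FOCS}, 57--68.
\item Mart\'inez, S., Michon, G. and San Mart\'in, J. (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. \emph{SIAM J. Matrix Anal. Appl.} 15, 98--106.
\item Meiburg, A. (2023). Inapproximability of positive semidefinite permanents and quantum state tomography. \emph{Algorithmica} 85; arXiv:2111.03142.
\item OpenAI (2026). Approximate counting of common bases of two matroids. Preprint, github.com/openai/math.
\item Quesada, N., Arrazola, J. M. and Killoran, N. (2018). Gaussian boson sampling using threshold detectors. \emph{Phys. Rev. A} 98, 062322.
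\item Vere-Jones, D. (1988). A generalization of permanents and determinants. \emph{Linear Algebra Appl.} 111, 119--124.
\item Zhang, R. and Chan, K. C. G. (2014). Marginalizable conditional model for clustered ordinal data. arXiv:1403.7812.
\end{list}

\end{document}
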